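\documentclass[11pt]{article}
\usepackage[hmargin=2.3cm,vmargin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{LEM}[THM]{Lemma}
\theoremstyle{definition}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\newtheorem*{assH}{Assumption H}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathscr{S}^2}
\newcommand{\Hp}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Short proofs for the switching control problem\\ with positive c\`adl\`ag costs}
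\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We consider a finite horizon switching problem in a Brownian filtration, whose switching costs are square integrable c\`adl\`ag processes bounded below by a positive constant. Hamad\`ene, Jasso-Fuentes and Osorio-Agudelo characterized its value, constructed $\varepsilon$-optimal strategies, and solved the associated system of reflected backward SDEs for Lipschitz drivers. For an underlying diffusion, with data of polynomial growth, continuous terminal payoffs and continuous drivers that increase with the values of the other modes, they showed that this system provides a weak viscosity solution of the HJB system. We give shorter proofs of these results. A single maximum principle for semimartingales gives uniqueness for the reflected system and all four viscosity inequalities. Existence follows from the one-dimensional theory by Tarski's fixed point theorem.
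\end{abstract}

\section{Introduction}

In an \emph{optimal switching problem} a controller runs a system in one of finitely many modes. Each mode earns a payoff per unit of time, and each change of mode has a cost. The controller chooses when to switch and to which mode, so as to maximize the expected net payoff.

For continuous costs the theory is well developed. Djehiche, Hamad\`ene and Popier \cite{DHP} describe the value by a system of Snell envelopes. Hu and Tang \cite{HT} and Hamad\`ene and Zhang \cite{HZ} study the corresponding systems of reflected backward stochastic differential equations (RBSDEs). Chassagneux, Elie and Kharroubi \cite{CEK} remove the monotonicity assumption on the drivers, and Hamad\`ene and Morlais \cite{HM} treat the Hamilton--Jacobi--Bellman (HJB) system. For further extensions see \cite{BCR,Kl,To}. The usual way to prove uniqueness for these RBSDEs is to represent a solution as the value of a switching problem for BSDEs.

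The case of c\`adl\`ag costs bounded below by a constant $\gamma>0$ is due to Hamad\`ene, Jasso-Fuentes and Osorio-Agudelo \cite{HJO}. In this paper we reprove their three main results, without using any of their lemmas.

\begin{enumerate}[(a),leftmargin=*]
\item \emph{The value and $\varepsilon$-optimal strategies}, for square integrable data (Theorem \ref{verif}; Theorems 2.2, 2.4 and Proposition 2.3 in \cite{HJO}). We keep the iteration of \cite{DHP} and the strategy of \cite{HJO}, but we do not identify the iterates as value functions. One inequality gives both the admissibility and the $\varepsilon$-optimality of the strategy.

\item \emph{Existence and uniqueness for the system of RBSDEs}, for square integrable data and Lipschitz drivers, the $i$-th of which depends on $Z$ only through $Z^i$ (Theorem \ref{wellposed}; Propositions 3.1 and 3.3 in \cite{HJO}). Given two solutions $Y$ and $Y'$, we observe that the reflection of $Y^i$ never acts when $i$ maximizes $(1+\eta)Y^i-Y'^i$, where $\eta>0$. A maximum principle (Lemma \ref{MP}) then bounds $Y-Y'$ directly. We need no strategies, no dominating system, and no representation by switched BSDEs (the auxiliary Proposition 3.2 of \cite{HJO}, which we do not reprove). Existence is obtained from Tarski's theorem instead of a limit of solutions.

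\item \emph{The weak viscosity property} in the Markovian case, under the continuity, growth and monotonicity conditions of Assumption H (Theorem \ref{main}; Theorem 4.9 in \cite{HJO}). The proof in \cite{HJO} has four separate parts. It uses auxiliary BSDEs stopped at exit times, two strict comparison lemmas from \cite{DQS}, an exponential change of unknown, and an argument from \cite{Bo} at the terminal time. Here the same maximum principle compares the solution with smooth functions (Lemma \ref{compare}), and the four inequalities follow from two choices of such a function.
\end{enumerate}

As in \cite{HJO}, the costs are c\`adl\`ag as processes, also when evaluated along the diffusion. Remarks \ref{jump} and \ref{cadlag} explain how we read the jump condition and this hypothesis. Besides stochastic calculus and the theorems of Banach and Tarski, we use only classical one-dimensional results on Snell envelopes, BSDEs and reflected BSDEs, all of which are also among the tools of \cite{HJO}.

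Several ideas are borrowed. The factor $1+\eta$ is a probabilistic form of the perturbation used in comparison proofs for quasi-variational inequalities, as in K.~Ishii \cite{KI}. Order-theoretic fixed points for such inequalities go back to Tartar \cite{Tar}. Freezing the variable $y$ to obtain a contraction is taken from \cite{CEK}. Shifting a strict test function by a small constant is the familiar step of Perron's method \cite{HI}.

Section \ref{sec2} treats the switching problem. Section \ref{sec3}, which is independent of it, contains the maximum principle and the system of RBSDEs. Section \ref{sec4} deals with the HJB system.

\subsection{Notation and terminology}

Fix $T>0$ and a $d$-dimensional Brownian motion $B$ on $(\Omega,\F,\Prob)$, with completed natural filtration $(\F_t)_{t\le T}$. Stopping times take values in $[0,T]$.
\begin{itemize}[leftmargin=*]
\item The set of modes is $\I=\{1,\dots,q\}$, with $q\geq2$. We write $|\cdot|$ for the Euclidean norm, and $\|y\|=\max_i|y^i|$ for $y\in\R^q$. Vectors are ordered componentwise.
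\item $\Hp^{2,l}$ is the space of progressively measurable $\R^l$-valued processes $w$ with $\E\int_0^T|w_s|^2ds<\infty$, and $\Hp^2=\Hp^{2,1}$. For processes, ``a.e.'' refers to $dt\otimes d\Prob$.
\item $\Sp$ is the space of real adapted c\`adl\`ag processes $w$ with $\E\sup_t|w_t|^2<\infty$.
\item For semimartingales, $dU\ge dU'$ means that $U-U'$ is non-decreasing.
\end{itemize}

\section{The model and the verification theorem}\label{sec2}

The cost of passing from mode $i$ to mode $k\ne i$ at time $t$ is $g_{ik}(t)$.

\begin{assA}
Each $g_{ik}$ belongs to $\Sp$, and $g_{ik}\ge\gamma$ for a constant $\gamma>0$.
\end{assA}

For an $\R^q$-valued process $y$ we put
\[
(M^iy)_t=\max_{k\ne i}\big(y^k_t-g_{ik}(t)\big).
\]
Let $\psi=(\psi_i)_{i\in\I}\in\Hp^{2,q}$ be the payoff rates.

\begin{DEF}
A \emph{strategy} starting from $(t,i)$ is a sequence $\mathcal S=(\tau_n,\xi_n)_{n\ge0}$ of stopping times $t=\tau_0\le\tau_1\le\cdots$ and $\F_{\tau_n}$-measurable modes $\xi_n$, with $\xi_0=i$ and $\xi_{n+1}\neq\xi_n$. It is \emph{admissible}, written $\mathcal S\in\mathcal A_{t,i}$, if $\Prob[\tau_n<T\text{ for all }n]=0$. Its payoff is then
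\[
G(\mathcal S)=\sum_{n\ge0}\int_{\tau_n}^{\tau_{n+1}}\psi_{\xi_n}(s)\,ds-\sum_{n\ge1}g_{\xi_{n-1}\xi_n}(\tau_n)\one_{[\tau_n<T]}.
\]
\end{DEF}

The switching problem is to maximize $J(\mathcal S,i)=\E\, G(\mathcal S)\in[-\infty,\infty)$ over $\mathcal A_{0,i}$.

We recall two classical facts \cite{EK,DM}. First, the Snell envelope $N_t=\esssup_{\tau\ge t}\E[L_\tau|\F_t]$ of a process $L\in\Sp$ is a supermartingale in $\Sp$. It satisfies $N\ge L$, $N_T=L_T$, and $\E N_\sigma=\sup_{\tau\ge\sigma}\E L_\tau$ for every stopping time $\sigma$. Second, by Meyer's theorem, an increasing sequence of c\`adl\`ag supermartingales dominated by a process in $\Sp$ has a c\`adl\`ag limit. The next lemma is also classical.

\begin{LEM}\label{stop}
Let $\delta>0$ and $\theta=\inf\{s\ge\sigma:N_s\le L_s+\delta\}$. Then $N_\sigma\le\E[L_\theta|\F_\sigma]+\delta$.
\end{LEM}

\begin{proof}
For every stopping time $\tau\ge\sigma$,
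\[
\E L_\tau+\delta\,\Prob[\tau<\theta]\le\E N_\tau\le\E N_{\tau\wedge\theta}\le\E N_\sigma .
\]
Along a sequence with $\E L_{\tau}\to\E N_\sigma$ we thus have $\Prob[\tau<\theta]\to0$, and dominated convergence gives $\E N_\theta=\E N_\sigma$. Hence $N_\sigma=\E[N_\theta|\F_\sigma]$. Finally, $N_\theta\le L_\theta+\delta$ by right continuity.
\end{proof}

\begin{THM}\label{verif}
Under Assumption A, with $\psi\in\Hp^{2,q}$, there is a unique $Y\in(\Sp)^q$ such that
\begin{equation}\label{snell}
Y^i_t=\esssup_{\tau\ge t}\E\Big[\int_t^\tau\psi_i(s)\,ds+(M^iY)_\tau\one_{[\tau<T]}\,\Big|\,\F_t\Big],\qquad i\in\I,\ t\le T.
\end{equation}
Moreover, for every $(t,i)$:
\begin{enumerate}[(i)]
\item $Y^i_t=\esssup_{\mathcal S\in\mathcal A_{t,i}}\E[G(\mathcal S)|\F_t]$. In particular $Y^i_0=\sup_{\mathcal S\in\mathcal A_{0,i}}J(\mathcal S,i)$.
\item For $\varepsilon>0$, let $\mathcal S^\varepsilon$ be the strategy starting from $(t,i)$ in which
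\[
\tau_{n+1}=\inf\big\{s\ge\tau_n:Y^{\xi_n}_s\le(M^{\xi_n}Y)_s+\varepsilon2^{-n-1}\big\}\wedge T
\]
and $\xi_{n+1}$ is a measurably chosen index attaining the maximum in $(M^{\xi_n}Y)_{\tau_{n+1}}$. Then $\mathcal S^\varepsilon$ is admissible and $\E[G(\mathcal S^\varepsilon)|\F_t]\ge Y^i_t-\varepsilon$.
\end{enumerate}
\end{THM}

\begin{proof}
\underline{Step 1}: Existence. Write \eqref{snell} as $Y=\Psi(Y)$, where $\Psi$ is a non-decreasing map of $(\Sp)^q$ into itself. Let $W_t=\E[\int_t^T\|\psi(s)\|ds\,|\F_t]$. If $\|y\|\le W$, then $\|\Psi(y)\|\le W$: use $M^iy\le W$ for the upper bound and $\tau=T$ for the lower one. Therefore the iterates of $\Psi$ starting from $(-W,\dots,-W)$ increase to a process $Y$ with $\|Y\|\le W$. Meyer's theorem, applied after adding $\int_0^\cdot\psi_i\,ds$, shows that $Y^i$ is c\`adl\`ag. By monotone convergence the supremum over the iterates commutes with the essential supremum in \eqref{snell}. Hence $Y=\Psi(Y)$.

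\medskip\noindent
\underline{Step 2}: Verification. Let $Y\in(\Sp)^q$ be any solution of \eqref{snell}. Then $Y_T=0$, and $N^k=Y^k+\int_0^\cdot\psi_k\,ds$ is the Snell envelope of $L^k=\int_0^\cdot\psi_k\,ds+(M^kY)\one_{[0,T)}$. For a strategy starting from $(t,i)$, admissible or not, let $R_n=P_n-C_n$, where
\[
P_n=\sum_{j=0}^{n-1}\int_{\tau_j}^{\tau_{j+1}}\psi_{\xi_j}(s)\,ds+Y^{\xi_n}_{\tau_n},\qquad
C_n=\sum_{j=1}^ng_{\xi_{j-1}\xi_j}(\tau_j)\one_{[\tau_j<T]} .
\]
We have $R_0=Y^i_t$. On $[\xi_n=k]$ we have $R_{n+1}-R_n\le L^k_{\tau_{n+1}}-N^k_{\tau_n}$, with equality for $\mathcal S^\varepsilon$. Given $\F_{\tau_n}$, the right-hand side has conditional expectation at most $0$. For $\mathcal S^\varepsilon$ this conditional expectation is at least $-\varepsilon2^{-n-1}$, by Lemma \ref{stop}. Summing, we get
\begin{equation}\label{R}
\E[R_n|\F_t]\le Y^i_t\ \text{ for every strategy},\qquad \E[R_n|\F_t]\ge Y^i_t-\varepsilon\ \text{ for }\mathcal S^\varepsilon .
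\end{equation}
Now $|P_n|\le D:=\int_0^T\|\psi(s)\|ds+\sup_s\|Y_s\|$, which is integrable. For $\mathcal S^\varepsilon$, \eqref{R} therefore gives
\[
n\gamma\,\Prob[\tau_n<T]\le\E C_n\le2\,\E D+\varepsilon ,
\]
so $\mathcal S^\varepsilon$ is admissible. For every admissible $\mathcal S$, dominated convergence for $P_n$ and monotone convergence for $C_n$ give $\E[R_n|\F_t]\to\E[G(\mathcal S)|\F_t]$. Thus \eqref{R} proves (i) and (ii), and (i) implies uniqueness.
\end{proof}

\section{Systems of Reflected Backward SDEs}\label{sec3}

We keep Assumption A, and take terminal values $H=(H^i)_{i\in\I}$ and progressively measurable drivers $F_i:\Omega\times[0,T]\times\R^q\times\R^d\to\R$.

\begin{assB}
For each $i$ we have $H^i\in L^2(\F_T)$, $H^i\ge\max_{k\ne i}(H^k-g_{ik}(T))$ and $F_i(\cdot,0,0)\in\Hp^2$. For a constant $C$,
\[
|F_i(t,y,z)-F_i(t,y',z')|\le C\big(\|y-y'\|+|z-z'|\big).
\]
\end{assB}

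We look for $Y^i\in\Sp$, $Z^i\in\Hp^{2,d}$ and non-decreasing $K^i\in\Sp$ starting from $0$, $i\in\I$, such that
\begin{equation}\label{system}
\begin{cases}
\displaystyle Y^i_t=H^i+\int_t^TF_i(s,Y_s,Z^i_s)\,ds+K^i_T-K^i_t-\int_t^TZ^i_s\,dB_s,\quad t\le T,\\[2mm]
\displaystyle Y^i\ge M^iY,\qquad\int_0^T\big(Y^i_{s-}-(M^iY)_{s-}\big)\,dK^i_s=0 .
\end{cases}
\end{equation}
Solutions on a subinterval $[t,T]$ are defined in the same way.

\begin{REM}\label{jump}
A c\`adl\`ag path has countably many jumps, and $\Delta Y^i=-\Delta K^i$. So the last condition in \eqref{system} is equivalent to the pair
\[
\int_0^T(Y^i-M^iY)_s\,dK^{i,c}_s=0,\qquad \Delta Y^i_s=-\big((M^iY)_{s-}-Y^i_s\big)^+,
\]
where $K^{i,c}$ is the continuous part of $K^i$. This is the formulation of \cite{Ha}, which \cite{HJO} follows. The left limit is missing from the printed jump condition in \cite[(3.1)]{HJO}. We read this as a misprint, since the right-hand side would otherwise always be zero.
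\end{REM}

The following maximum principle is our main tool.

\begin{LEM}\label{MP}
Let $U^1,\dots,U^m$ be semimartingales on $[t,t']\subset[0,T]$ with $dU^j=-dA^j+\zeta^jdB$, where $A^j$ is adapted, c\`adl\`ag and of finite variation, and $\int_t^{t'}|\zeta^j_s|^2ds<\infty$ a.s. Let $V=\max(0,U^1,\dots,U^m)$ satisfy $\E\sup_sV_s^2<\infty$. Suppose that, for some non-negative $\rho\in\Hp^2$ and every $j$,
\[
dA^j_s\le(\rho_s+C|\zeta^j_s|)\,ds\qquad\text{as measures on the set }\{s:\ U^j_{s-}=V_{s-}>0\}.
\]
Then, with $c=e^{(1+C^2)T}$,
\[
\E V_t^2\le c\,\E\Big[V_{t'}^2+\int_t^{t'}\rho_s^2\,ds\Big].
\]
\end{LEM}

\begin{proof}
Put $U^0=0$, and let $\iota_s$ be the least $j\in\{0,\dots,m\}$ with $U^j_{s-}=V_{s-}$. Note that $V_{s-}>0$ when $\iota_s\ge1$. Tanaka's formula gives $dS^+\ge\one_{[S_->0]}dS$ for every semimartingale $S$ \cite[Chapter IV, Section 7]{Pr}. Applying it $m$ times, through the identity $a\vee b=a+(b-a)^+$, we obtain
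\[
dV\ge\sum_{j=1}^m\one_{[\iota=j]}\,dU^j\ge-(\rho+C|\zeta|)\,ds+\zeta\,dB,\qquad\text{where }\zeta=\sum_{j=1}^m\one_{[\iota=j]}\zeta^j .
\]
In particular $V-\int\zeta\,dB$ has finite variation, so $d[V]\ge|\zeta|^2ds$. Let $\beta=1+C^2$. Since $2V(\rho+C|\zeta|)\le\beta V^2+\rho^2+|\zeta|^2$, It\^o's formula gives
\[
d(e^{\beta s}V_s^2)\ge-e^{\beta s}\rho_s^2\,ds+2e^{\beta s}V_{s-}\zeta_s\,dB_s .
\]
Localize the stochastic integral, take expectations, and remove the localization by dominated convergence.
\end{proof}

\begin{PROP}\label{stab}
Let $(Y,Z,K)$ and $(Y',Z',K')$ solve \eqref{system} on $[t,T]$, with the same costs satisfying Assumption A, and with data $(H,F)$ and $(H',F')$ satisfying Assumption B. Put $a^i_s=F_i(s,Y_s,Z^i_s)$ and $a'^i_s=F'_i(s,Y'_s,Z'^i_s)$. Suppose that $|a^i-a'^i|\le\rho+C|Z^i-Z'^i|$ for all $i$, where $0\le\rho\in\Hp^2$. Then
\[
\E\|Y_t-Y'_t\|^2\le2c\,\E\Big[\|H-H'\|^2+\int_t^T\rho_s^2\,ds\Big].
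\]
\end{PROP}

\begin{proof}
Fix $\eta>0$ and let $U^i=(1+\eta)Y^i-Y'^i$. In the notation of Lemma \ref{MP},
\[
dA^i=\big((1+\eta)a^i-a'^i\big)ds+(1+\eta)\,dK^i-dK'^i,\qquad\zeta^i=(1+\eta)Z^i-Z'^i .
\]
For $dK^i$-almost every $s$ there is $k\ne i$ with $Y^k_{s-}-Y^i_{s-}=g_{ik}(s-)$. The constraint on $Y'$ gives $Y'^k_{s-}-Y'^i_{s-}\le g_{ik}(s-)$. Hence
\[
U^k_{s-}-U^i_{s-}\ge\eta\,g_{ik}(s-)\ge\eta\gamma>0 .
\]
So $dK^i$ does not charge the set $\{U^i_-=V_-\}$, and on this set
\[
dA^i\le(\rho^\eta+C|\zeta^i|)\,ds,\qquad\text{where }\rho^\eta=\rho+\eta\max_j\big(|a^j|+C|Z^j|\big)\in\Hp^2 .
\]
Apply Lemma \ref{MP} and let $\eta\downarrow0$. This gives
\[
\E\max_i\big((Y^i_t-Y'^i_t)^+\big)^2\le c\,\E\Big[\|H-H'\|^2+\int_t^T\rho_s^2\,ds\Big].
\]
Exchange the two solutions and add the two bounds.
\end{proof}

For existence we use the one-dimensional theorem of Peng and Xu \cite{PX}. Take a random variable $\xi\in L^2(\F_T)$ and a scalar driver $F(t,z)$, uniformly Lipschitz in $z$, with $F(\cdot,0)\in\Hp^2$. Call $y\in\Sp$ a \emph{supersolution} for $(\xi,F)$ if
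\[
y_t=\xi+\int_t^TF(s,z_s)\,ds+k_T-k_t-\int_t^Tz_s\,dB_s,\qquad t\le T,
\]
for some $z\in\Hp^{2,d}$ and some non-decreasing $k\in\Sp$ with $k_0=0$. Their result is the following.
\begin{quote}
(PX)\ \ \emph{Let $L\in\Hp^2$ satisfy $\E\esssup_t(L_t^+)^2<\infty$. Among the supersolutions with $y\ge L$ a.e.\ there is a smallest one. It satisfies $\int_0^T(y_{s-}-\tilde L_{s-})\,dk_s=0$ for every $\tilde L\in\Sp$ with $L\le\tilde L\le y$ a.e.}
\end{quote}
The obstacle $L$ needs no path regularity, and this allows us to work in a complete lattice.

\begin{THM}\label{wellposed}
Under Assumptions A and B, the system \eqref{system} has a unique solution.
\end{THM}

\begin{proof}
\underline{Step 1}: Existence when the drivers do not depend on $y$. Let $(W,z)$ solve the Lipschitz BSDE \cite{PP}
\[
W_t=\|H\|+\int_t^T\big(\max_i|F_i(s,0)|+C|z_s|\big)ds-\int_t^Tz_s\,dB_s .
\]
Then $W\ge0$, and $W$ becomes a supersolution for $(H^i,F_i)$ once its value at $T$ is lowered to $H^i$. Every supersolution $y$ for $(H^i,F_i)$ satisfies $y\ge-W$, by Lemma \ref{MP} applied to $-W-y$ with $\rho=0$.

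Let $\mathcal K=\{v\in\Hp^{2,q}:\|v\|\le W\text{ a.e.}\}$, where processes equal a.e.\ are identified. Essential suprema and infima make $\mathcal K$ a complete lattice. For $v\in\mathcal K$, let $\Gamma^i(v)$ be the smallest supersolution for $(H^i,F_i)$ that dominates $M^iv$ a.e. Since $M^iv\le W$ a.e., it exists by (PX) and lies between $-W$ and $W$. By minimality, $\Gamma=(\Gamma^i)_{i\in\I}:\mathcal K\to\mathcal K$ is non-decreasing.

A non-decreasing map of a complete lattice into itself has a fixed point \cite{Ta}. Let $v$ be one, and put $Y=\Gamma(v)\in(\Sp)^q$. Then $M^iY$ belongs to $\Sp$ and equals $M^iv$ a.e. So $Y^i\ge M^iY$ holds a.e., hence on $[0,T)$ by right continuity. It holds at $T$ by Assumption B. The choice $\tilde L=M^iY$ in (PX) gives the last condition in \eqref{system}.

\medskip\noindent
\underline{Step 2}: The general case. For $v\in\Hp^{2,q}$, let $\Phi(v)$ be the first component of a solution with drivers $F_i(s,v_s,z)$. Proposition \ref{stab}, with $\rho=C\|v-v'\|$, shows that $\Phi$ is well defined and that
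\[
\E\|\Phi(v)_t-\Phi(v')_t\|^2\le2cC^2\int_t^T\E\|v_s-v'_s\|^2ds .
\]
Multiply by $e^{\alpha t}$, with $\alpha>2cC^2$, and integrate in $t$. We find that $\Phi$ is a contraction of $\Hp^{2,q}$ for the norm $(\E\int_0^Te^{\alpha t}\|v_t\|^2dt)^{1/2}$. Its fixed points are exactly the first components of solutions of \eqref{system}. Finally, $Y^i$ determines $Z^i$ through its covariation with $B$, and then $K^i$ through the equation.
\end{proof}

The theorem also holds on any subinterval $[t,T]$. For existence, extend the data to $[0,t)$ by $F_i=0$ and $g_{ik}=\gamma$. Uniqueness follows from Proposition \ref{stab} and Gronwall's lemma.

\section{The Markovian Case}\label{sec4}

For $(t,x)\in[0,T]\times\R^\ell$, let $X^{t,x}$ be the solution of
\begin{equation}\label{sde}
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dB_s,\quad s\in[t,T],\qquad X_t=x,
\end{equation}
and let $\mathcal L=\frac12\mathrm{Tr}(\sigma\sigma^{\top}D^2_{xx})+b^{\top}D_x$ be its generator. The data are now deterministic functions $f_i(t,x,y,z)$, $g_{ik}(t,x)$ and $h_i(x)$.

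\begin{assH}\leavevmode
\begin{enumerate}[label=(H\arabic*)]
\item $b$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$.
\item $f_i$ is continuous, Lipschitz in $(y,z)$ with a constant $C$ as in Assumption B, and non-decreasing in $y^k$ for $k\ne i$. The function $f_i(t,x,0,0)$ has polynomial growth.
\item $g_{ik}\ge\gamma>0$ is Borel and of polynomial growth. For every $(t,x)$, the cost process $s\mapsto g_{ik}(s,X^{t,x}_s)$ is c\`adl\`ag.
\item $h_i$ is continuous and of polynomial growth, and $h_i\ge\max_{k\ne i}(h_k-g_{ik}(T,\cdot))$.
\end{enumerate}
\end{assH}

\begin{REM}\label{cadlag}
In \cite{HJO} the function $g_{ik}$ is taken c\`adl\`ag in $t$ and continuous in $x$, and the cost processes are then treated as c\`adl\`ag. The latter property is needed there, as here, to formulate and solve \eqref{system}. It holds if the functions $g_{ik}(t,\cdot)$ are moreover equicontinuous, but it does not follow from separate regularity in $t$ and $x$. We therefore state it in (H3). We make no use of continuity of $g_{ik}$ in $x$.
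\end{REM}

By (H1), $\E\sup_s|X^{t,x}_s|^p\le C_p(1+|x|^p)$ for all $p\ge2$. Hence the data $g_{ik}(s,X^{t,x}_s)$, $h_i(X^{t,x}_T)$ and $f_i(s,X^{t,x}_s,y,z)$ satisfy Assumptions A and B on $[t,T]$. Let $Y^{t,x}$ be the first component of the corresponding solution of \eqref{system}, and put
\begin{equation}\label{defu}
u(t,x)=Y^{t,x}_t .
\end{equation}
For a function $v:[0,T]\times\R^\ell\to\R^q$ we write $M^iv=\max_{k\ne i}(v^k-g_{ik})$. The next lemma is the usual Markov property. It is stated without proof in \cite{HJO}, and we include the standard argument.

\begin{LEM}\label{markov}
Under Assumption H, $u$ is a deterministic function of polynomial growth, with $u^i(T,\cdot)=h_i$ and $u^i\ge M^iu$. For each $s\in[t,T]$ we have $Y^{t,x}_s=u(s,X^{t,x}_s)$ a.s.
\end{LEM}

\begin{proof}
Regard $X^{t,x}$ and the solution $(Y,Z,K)$ associated with $(t,x)$ as non-anticipative Borel functionals of $B$. They are then functions of the independent pair formed by $w=(B_r)_{r\le s}$ and $(B_r-B_s)_{r\ge s}$. For almost every $w$, fixing $w$ commutes with taking the stochastic integral on $[s,T]$ of a given square integrable process. This is clear for elementary integrands. In general, approximate by elementary integrands with summable squared errors. By Doob's inequality and Fubini's theorem, the integrands and the integrals then converge for almost every fixed $w$.

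Consequently, for almost every fixed $w$, the process $X^{t,x}$ solves \eqref{sde} on $[s,T]$ from the point $x'=X^{t,x}_s(w)$, and $(Y,Z,K-K_s)$ solves the system associated with $(s,x')$. By uniqueness, $Y^{s,x'}_s$ is a.s.\ equal to the constant $Y^{t,x}_s(w)$. The case $s=t$ shows that $u$ is deterministic, and the general case is the last assertion.

For the growth, apply Proposition \ref{stab} to $Y$ and the zero solution, which corresponds to $H'=0$ and $F'=0$. Take $\rho_s=\max_i|f_i(s,X^{t,x}_s,0,0)|+C\|Y_s\|$, and use Gronwall's lemma and the moment bounds. The remaining claims are part of \eqref{system}.
\end{proof}

For a locally bounded function $v$, let $v^*(t,x)$ and $v_*(t,x)$ be the upper and lower limits of $v(t',x')$ as $(t',x')\to(t,x)$ with $t'<T$. These are taken componentwise, and the point $(t,x)$ itself is allowed when $t<T$. Thus $v_*\le v\le v^*$ for $t<T$. For $\phi\in C^{1,2}=C^{1,2}([0,T]\times\R^\ell)$ and $y\in\R^q$, put
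\[
\G_i[\phi](t,x,y)=-(\partial_t+\mathcal L)\phi(t,x)-f_i\big(t,x,y,\sigma^{\top}D_x\phi(t,x)\big).
\]
This is a continuous function of $(t,x,y)$. The HJB system reads
\begin{equation}\label{hjb}
\min\big\{v^i-M^iv,\ \G_i[v^i](t,x,v)\big\}=0,\qquad v^i(T,\cdot)=h_i,\qquad i\in\I .
\end{equation}
We use the notion of solution in \cite[Definition 4.3]{HJO}.

\begin{DEF}\label{visc}
A locally bounded $v$ is a \emph{subsolution} of \eqref{hjb} if the following hold for all $i$ and $x_0$.
\begin{enumerate}[(a)]
\item $\min\{v^{i*}-h_i,\ v^{i*}-(M^iv^*)^*\}\le0$ at $(T,x_0)$.
\item If $t_0<T$, $\phi\in C^{1,2}$, and $\phi\ge v^{i*}$ with equality at $(t_0,x_0)$, then
\[
\min\big\{\big(v^{i*}-(M^iv^*)^*\big)(t_0,x_0),\ \G_i[\phi]\big(t_0,x_0,v^*(t_0,x_0)\big)\big\}\le0 .
\]
\end{enumerate}
A \emph{supersolution} is defined in the same way, with all upper envelopes replaced by lower ones, with $\phi\le v^i_*$, and with ``$\ge0$'' in place of ``$\le0$''. A \emph{weak viscosity solution} is a function that is both.
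\end{DEF}

To treat the two cases together, we use a sign $\nu$, equal to $1$ for subsolutions and to $-1$ for supersolutions.

\begin{LEM}\label{compare}
Let Assumption H hold. Fix $i\in\I$, $\nu=\pm1$, $\phi\in C^{1,2}$ and $0\le t_1<t_2\le T$, and let
\[
O=\big\{(t,x)\in[t_1,t_2]\times\R^\ell:\ \nu(u^i-\phi)(t,x)>0\big\}.
\]
Suppose that:
\begin{enumerate}[(i)]
\item $O$ is bounded and contains no point with $t=t_2$;
\item $\nu\,\G_i[\phi](t,x,u(t,x))\ge0$ on $O$;
\item if $\nu=1$, there is $\delta>0$ such that $u^i\ge M^iu+\delta$ on $O$.
\end{enumerate}
Then $O$ is empty.
\end{LEM}

\begin{proof}
Suppose that $(t,x)\in O$. Let $X$ and $(Y,Z,K)$ be the processes associated with this point, and put $U_s=\nu(Y^i_s-\phi(s,X_s))$ on $[t,t_2]$. Almost surely, $Y_r=u(r,X_r)$ for all rational $r$ in this interval and for $r=t_2$. By (i) and right continuity, $U^+$ is bounded and $U_{t_2}\le0$. It\^o's formula gives $dU=-dA+\zeta\,dB$, with $\zeta_s=\nu(Z^i_s-\sigma^{\top}D_x\phi(s,X_s))$ and
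\[
dA_s\le\big(C|\zeta_s|-\nu\,\G_i[\phi](s,X_s,Y_{s-})\big)\,ds+\nu\,dK^i_s .
\]
If $U_{s-}>0$, then $(r,X_r)\in O$ for all rational $r<s$ close to $s$. Letting $r\uparrow s$ in (ii) gives $\nu\,\G_i[\phi](s,X_s,Y_{s-})\ge0$. If $\nu=1$, the same limit in (iii) gives $Y^i_{s-}>(M^iY)_{s-}$, so $dK^i$ does not charge $\{U_->0\}$. If $\nu=-1$, then $\nu\,dK^i\le0$. In both cases $dA\le C|\zeta|\,ds$ on $\{U_->0\}$. Lemma \ref{MP}, with $m=1$ and $\rho=0$, yields $U_t\le0$. This contradicts $(t,x)\in O$.
\end{proof}

\begin{THM}\label{main}
Under Assumption H, the function $u$ defined by \eqref{defu} is a weak viscosity solution of \eqref{hjb}.
\end{THM}

\begin{proof}
For $t<T$ we have $u^i\ge M^iu\ge M^iu_*$. Taking lower limits gives
\begin{equation}\label{obst}
u^i_*\ge(M^iu_*)_*\qquad\text{on }[0,T]\times\R^\ell .
\end{equation}
This settles the obstacle term in both supersolution inequalities. From now on, $\bar u$ denotes $u^*$ if $\nu=1$, and $u_*$ if $\nu=-1$.

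\medskip\noindent
\underline{Step 1}: The inequalities on $[0,T)\times\R^\ell$. Let $p_0=(t_0,x_0)$ with $t_0<T$, and let $\phi\in C^{1,2}$ satisfy $\nu(\phi-\bar u^i)\ge0$, with equality at $p_0$. Suppose that the required inequality fails. In view of \eqref{obst}, this means that
\begin{equation}\label{fail}
\nu\,\G_i[\phi](p_0,\bar u(p_0))>0\qquad\text{and, if }\nu=1,\qquad u^{i*}(p_0)>(M^iu^*)^*(p_0).
\end{equation}
For $\kappa>0$ put
\[
\phi_\kappa(t,x)=\phi(t,x)+\nu\big(|t-t_0|^2+|x-x_0|^4-\kappa\big).
\]
Let $O_\kappa$ be the set of Lemma \ref{compare} for $\phi_\kappa$, with $t_1=0$ and $t_2=(t_0+T)/2$. It is not empty. Indeed, there are points $p_n\to p_0$ with $u^i(p_n)\to\bar u^i(p_0)$, and then $\nu(u^i-\phi_\kappa)(p_n)\to\kappa$.

On $O_\kappa$ we have
\[
0\le\nu(\phi-u^i)<\kappa-|t-t_0|^2-|x-x_0|^4 .
\]
So, uniformly over $p\in O_\kappa$ as $\kappa\downarrow0$, we have $p\to p_0$ and $u^i(p)\to\bar u^i(p_0)$. By the definition of the envelopes, we also have
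\[
\nu\big(u^k(p)-\bar u^k(p_0)\big)\le o(1)\quad(k\ne i),\qquad M^iu(p)\le(M^iu^*)^*(p_0)+o(1).
\]
The derivatives of $\phi_\kappa$ that enter $\G_i$ do not depend on $\kappa$, and they agree with those of $\phi$ at $p_0$. Since $f_i$ is Lipschitz in $y$ and non-decreasing in $y^k$ for $k\neq i$, it follows that
\[
\nu\,\G_i[\phi_\kappa](p,u(p))\ge\nu\,\G_i[\phi_\kappa](p,\bar u(p_0))-o(1)=\nu\,\G_i[\phi](p_0,\bar u(p_0))-o(1).
\]
By \eqref{fail}, conditions (i)--(iii) of Lemma \ref{compare} therefore hold for small $\kappa$. Hence $O_\kappa$ is empty, which is a contradiction.

\medskip\noindent
\underline{Step 2}: The inequalities at $(T,x_0)$. By \eqref{obst}, it remains to prove that
\begin{equation}\label{term}
u^{i*}(T,x_0)\le\max\big\{h_i(x_0),(M^iu^*)^*(T,x_0)\big\},\qquad u^i_*(T,x_0)\ge h_i(x_0).
\end{equation}
If $\nu=1$, let $a$ be any number larger than the maximum above. If $\nu=-1$, let $a$ be any number smaller than $h_i(x_0)$. Choose $\delta\in(0,T)$ so small that on $Q=[T-\delta,T)\times\{|x-x_0|<\delta\}$ we have $\nu(h_i-a)\le0$ and, if $\nu=1$, $M^iu\le a-\delta$. By polynomial growth, there are $\Lambda>0$ and an integer $n\ge1$ such that $|u^i(t,x)-a|\le\Lambda|x-x_0|^{2n}$ whenever $|x-x_0|\ge\delta$. For $\lambda>0$ put
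\[
\phi(t,x)=a+\nu\big(\Lambda|x-x_0|^{2n}+\lambda(T-t)\big),
\]
and let $O$ be the set of Lemma \ref{compare} with $t_1=T-\delta$ and $t_2=T$.

By these choices $O\subset Q\cap\{\nu(u^i-a)>0\}$, which gives (i) and (iii). The function $\nu\,\G_i[\phi](t,x,u(t,x))-\lambda$ does not depend on $\lambda$ and is bounded on $Q$, so (ii) holds for large $\lambda$. For such a $\lambda$, the lemma gives $\nu(u^i-\phi)\le0$ on $[T-\delta,T]\times\R^\ell$. Passing to the limit at $(T,x_0)$, we get $\nu(\bar u^i(T,x_0)-a)\le0$. As $a$ was arbitrary, \eqref{term} follows.
\end{proof}

\begin{REM}
Step 1 only involves points at which $u^i$ is close to $\bar u^i(p_0)$. For this reason no monotonicity of $f_i$ in $y^i$ is needed, and the exponential change of unknown in \cite[Remark 4.1]{HJO} can be omitted. Monotonicity in the other components is used only in that step.
\end{REM}

\end{document}
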